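# Cluster Capacity of Exact Subspace Rotational Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotationally equivariant self-supervised methods place each semantic cluster on an orbit in the hypersphere. CRED lets the rotation planes depend on the cluster, in order to escape the parallel configuration imposed by a global action. We ask how many clusters this freedom can accommodate. We study zero-loss solutions for $m$ cyclic factors, each making one full turn. The clusters are then congruent tori in $\mathbb S^{d-1}$, and we count how many fit at mutual distance $\delta\to0$.

For $d\ge 2m+1$, either of two design choices in CRED, Householder alignment or nearest-center assignment, limits the count to $\Theta(\delta^{-(d-2m-1)})$. A global action with the same radii already achieves this order. Removing both choices strictly increases the exponent, except at $(d,m)=(3,1)$ and $(5,2)$, where the count stays bounded. For $d\ge3m+1$ the count becomes $\Theta(\delta^{-(d-m-1)})$, which is optimal. For $m\ge6$, even $d=2m$ holds arbitrarily many clusters, and exponentially many at a small absolute margin. The main example is an explicit rotation flow that immediately moves a product of three circles in $\mathbb S^6$ off itself. It also yields disjoint congruent Clifford tori in $\mathbb S^{2m-1}$ for $m\ge6$, which no unitary map can produce.

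## 1 Introduction

An equivariant representation must record both which cluster a sample belongs to and how the sample has been transformed. A common design assigns separate coordinates to the two tasks (Garrido et al., 2023; Marchetti et al., 2023). CARE (Gupta et al., 2024) instead uses one hypersphere and one orthogonal action for all samples.

Liu and Zhou (n.d.) observe that a shared action can force the clusters into parallel affine subspaces. Their method, CRED, gives each cluster its own orthogonal alignment. In the aligned coordinates, $m$ factors rotate $m$ orthogonal planes, each at a prescribed radius $\omega$. They construct zero-loss solutions under two geometric conditions: the feature dimension satisfies $d\ge2m+1$, and the cluster anchors are far enough apart (their Lemma 1 and Proposition 7). The second condition permits only boundedly many clusters for fixed $d$ and $\omega$.

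We study how far these conditions can be relaxed. For cyclic factors that make one full turn, a zero-loss cluster is a rotated copy of one fixed torus. The question is therefore how many such copies fit on the sphere at mutual distance $\delta$. We call this number the **cluster capacity**.

The answer depends on two choices that might appear to be implementation details. CRED aligns each cluster by a Householder reflection, and it assigns each sample to the nearest anchor. We show that either choice alone reduces the capacity exponent to that of a global action. Without them, clusters can be separated by the orientation of their planes.

The most delicate case is $d=2m+1$, the dimension used in CRED's synthetic experiments. Two congruent circles on $\mathbb S^2$ must cross if they are close. We prove the same for products of two circles in $\mathbb S^4$, and show that it fails for three or more circles.

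For exact solutions with full-turn cyclic factors, our contributions are as follows:

- We determine the order of the capacity under a global action, under Householder alignment, and under nearest-center assignment. All three have exponent $d-2m-1$ (Proposition 1).
- We construct packings with a larger exponent for every $d\ge2m+1$ apart from two cases. They attain the optimal exponent $d-m-1$ when $d\ge3m+1$ (Proposition 2).
- We prove that in those two cases no alignment or assignment rule improves on the $\omega^{-2m}$ clusters of CRED by more than a constant factor (Proposition 3).
- We remove the condition $d\ge2m+1$ for $m\ge6$, and show that for $m\le3$ the capacity at $d=2m$ is bounded (Proposition 4).

## 2 Related Work

Chung et al. (2018) study how many object manifolds a linear readout can classify. Farrell et al. (2022) treat orbits of a shared linear action and show that this number is governed by the dimension of the fixed subspace. Proposition 1 is similar in spirit, but it counts separated clusters and lets the action vary between them. We know of no earlier bounds on this count for cluster-dependent actions, beyond the sufficient condition of Liu and Zhou (n.d.).

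Open subsets of $\mathbb R^3$ can be fibered by unit circles, as the classical Villarceau circles show. Asimov et al. (2024) study such fibrations by unit spheres in all dimensions. Our construction for $d\ge3m+1$ is an infinitesimal product of $m$ copies of the circle case, and that idea comes from this line of work. It needs a spare coordinate for every circle, so it says nothing about $d=2m+1$ or $d=2m$.

For $d=2m$, the cluster is the Clifford torus $T=\{z\in\mathbb C^m:|z_j|=m^{-1/2}\}$. Biran et al. (2004) and Cho (2004) proved non-displaceability results that imply $UT\cap T\ne\emptyset$ for every $U\in\mathrm U(m)$. Idel and Wolf (2015) deduced a Sinkhorn normal form for unitary matrices, and Sawicki et al. (2026) give a recent analogue for maximally entangled states. For $m=2$, the intersection property extends to all of $\mathrm O(4)$ by the theorem of Frankel (1966) on minimal hypersurfaces. We show that it does not extend to $\mathrm{SO}(2m)$ for $m\ge6$, even near the identity. None of these results is used in our proofs.

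## 3 Preliminaries

Write $x\in\mathbb R^d$ as $(x_1,\dots,x_m,x_{\rm res})$, with $x_j\in\mathbb R^2$ and $x_{\rm res}\in\mathbb R^{d-2m}$. Let $e$ be the last standard basis vector. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**The Cluster Torus.** For $d\ge2m+1$, fix $\omega>0$ with $m\omega^2<1$, and put $h=\sqrt{1-m\omega^2}$. Define

$$T=\{x:\ |x_1|=\dots=|x_m|=\omega,\ \ x_{\rm res}=he\}\subset\mathbb S^{d-1}. \tag{1}$$

The residual block consists of the last coordinate $x_0$ and

$$s=d-2m-1$$

**spare coordinates**. For $d=2m$, we take $\omega=m^{-1/2}$ and omit the residual condition. Let $\mathcal R_j(t)$ denote rotation by $t$ in plane $j$.

**Exact Solutions.** Observations have the form $\varphi(k,z)$, where $\varphi$ is injective, $k\in\{1,\dots,K\}$ is the class, and $z\in(\mathbb R/2\pi\mathbb Z)^m$ lists the factors. The augmentation $a_j(t,\cdot)$ adds $t$ to $z_j$. Class $k$ has an alignment $H_k\in\mathrm O(d)$ and an anchor $r_k=H_k^\top e$. An encoder $f$ is an **exact solution** if every observation $\xi$ of class $k$ satisfies

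$$H_kf(\xi)\in T,\qquad H_kf(a_j(t,\xi))=\mathcal R_j(\pm t)\,H_kf(\xi), \tag{2}$$

with one fixed sign for each plane. These equations say that CRED's radius and equivariance losses vanish, with one turn per period. This is the strongly disentangled cyclic case of Liu and Zhou (n.d., Corollary 3). Their angle penalty also vanishes when it is applied to calls with $|t|$ at least the angular margin.

By (2), the features of class $k$ fill the torus $T_k=H_k^\top T$. Conversely, any alignments give an exact solution, namely

$$f(\varphi(k,z))=H_k^\top(\omega\cos z_1,\ \omega\sin z_1,\ \dots,\ \omega\cos z_m,\ \omega\sin z_m,\ he),$$

with the last block omitted if $d=2m$.

**Definition 1 (Cluster Capacity).** *For $0<\delta\le1$, let $K(\delta)$ be the largest number of alignments with $\operatorname{dist}(T_k,T_l)\ge\delta$ for all $k\ne l$. For $d\ge2m+1$, three restricted capacities each impose one further condition.*

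1. *$K_{\rm glob}(\delta)$: the action $H_k^\top\mathcal R_j(t)H_k$ does not depend on $k$.*
2. *$K_{\rm House}(\delta)$: each $H_k$ is a reflection $I-2aa^\top$ or the identity.*
3. *$K_{\rm center}(\delta)$: the anchors are distinct, and nearest-center assignment has margin $\delta/2$:*

$$x\cdot(r_k-r_l)\ge\tfrac{\delta}{2}\,|r_k-r_l|\qquad\text{for all }x\in T_k,\ l\ne k. \tag{3}$$

We write $K(0^+)=\sup_\delta K(\delta)$, and likewise for the restricted capacities. Asymptotic notation refers to $\delta\to0$ with $d,m,\omega$ fixed.

## 4 Free Alignments with Nearest-Torus Assignment

### 4.1 The Assignment Rule

CRED uses conditions 2 and 3 together. To remove them, allow arbitrary orthogonal alignments, and assign an observation $\xi$ to the cluster that minimizes

$$\operatorname{dist}(y,T)^2=\sum_{j=1}^m(|y_j|-\omega)^2+|y_{\rm res}-he|^2,\qquad y=H_kf(\xi). \tag{4}$$

Up to scaling, these are the radius and residual penalties already present in the CRED objective. If the tori are $\delta$ apart, this rule is correct under every feature perturbation smaller than $\delta/2$. No rule can have that guarantee when two tori are closer. Thus $K(\delta)$ is the capacity of the best possible assignment rule.

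### 4.2 Rotations That Are Nowhere Tangent

A skew-symmetric matrix $X$ generates the rotations $\exp(tX)$. Its velocity $Xx$ is tangent to $T$ at $x$ exactly when

$$x_j\cdot(Xx)_j=0\quad(j=1,\dots,m),\qquad (Xx)_{\rm res}=0. \tag{5}$$

We call $X$ **nowhere tangent** if (5) fails at every $x\in T$. Its flow then carries $T$ off itself at a linear rate (Lemma 1).

Without spare coordinates, skew-symmetry makes one equation in (5) redundant, leaving no more equations than angles. A dimension count therefore does not produce a nowhere tangent matrix. The following example does.

For $u=(u_1,u_2,u_3)$ with $u_j=(a_j,b_j)$, define a skew-symmetric matrix $A$ and a vector $w$ on $\mathbb R^6$ by

$$
\begin{aligned}
(Au)_1&=\big(a_2+4a_3,\ \ b_2-\tfrac34b_3\big),\\
(Au)_2&=\big(-a_1+4a_3,\ \ -b_1+\tfrac34b_3\big),\\
(Au)_3&=\big(-4a_1-4a_2,\ \ \tfrac34b_1-\tfrac34b_2\big),\\
w\cdot u&=a_1-a_2-4a_3 .
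\end{aligned} \tag{6}
$$

We prove that

$$X_3=\begin{pmatrix}A&\frac{\omega}{20h}\,w\\[2pt]-\frac{\omega}{20h}\,w^\top&0\end{pmatrix},\qquad X_6=\begin{pmatrix}A&\frac1{120}ww^\top\\[2pt]-\frac1{120}ww^\top&A\end{pmatrix} \tag{7}$$

are nowhere tangent for $(d,m)=(7,3)$ and $(12,6)$, respectively.

## 5 Theoretical Results

Table 1 summarizes the results. Complete proofs are in Appendix A.

Table 1: Cluster capacity as $\delta\to0$.

| Dimension | Global, Householder, or nearest-center | Unrestricted |
|---|---|---|
| $d\ge3m+1$ | $\Theta(\delta^{-s})$ | $\Theta(\delta^{-(s+m)})$ |
| $2m+2\le d\le3m$ | $\Theta(\delta^{-s})$ | $\Omega(\delta^{-2s-\lfloor(m-s)/3\rfloor})$ |
| $d=2m+1$, $m\ge3$ | bounded | $\Omega(\delta^{-\lfloor m/3\rfloor})$ |
| $d=2m+1$, $m\le2$ | bounded | bounded |
| $d=2m$, $m\ge6$ | not defined | $\Omega(\delta^{-\lfloor m/6\rfloor})$ |
| $d=2m$, $m\le3$ | not defined | bounded |

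### 5.1 Capacity under the Original Design Choices

**Proposition 1 (Restricted Capacity).** *Let $d\ge2m+1$. Each of $K_{\rm glob}(\delta)$, $K_{\rm House}(\delta)$ and $K_{\rm center}(\delta)$ is $\Theta(\delta^{-s})$. If $d=2m+1$, then $K_{\rm glob}(0^+)=2$, and both $K_{\rm House}(0^+)$ and $K_{\rm center}(0^+)$ lie between $c_m\omega^{-2m}$ and $C_m\omega^{-2m}$, for positive constants depending only on $m$.*

Cluster dependence does help at $d=2m+1$, where it raises the capacity from two to order $\omega^{-2m}$. Under either design choice, however, the growth in $1/\delta$ comes entirely from the spare coordinates.

### 5.2 Capacity with Free Alignments

**Proposition 2 (Unrestricted Capacity).** *Let $d\ge2m+1$, and put*

$$q=\min(s,m),\qquad N=s+q+\Big\lfloor\frac{m-q}{3}\Big\rfloor .$$

*There are $c,C>0$, depending on $d,m,\omega$, such that for $0<\delta\le1$,*

$$c\,\delta^{-N}\le K(\delta)\le C\,\delta^{-(s+m)}.$$

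*In particular, $K(\delta)=\Theta(\delta^{-(d-m-1)})$ for $d\ge3m+1$. Moreover, $N>s$ unless $(d,m)$ is $(3,1)$ or $(5,2)$.*

For $d\ge3m+1$, cluster dependence is therefore worth exactly $m$ additional dimensions in the exponent. A global action could reach the same exponent by giving different clusters different radii, but that would violate the radius constraint.

### 5.3 The Two Exceptional Cases

**Proposition 3 (Rigidity for One or Two Factors).** *Let $d=2m+1$ and $m\le2$. There are absolute constants $c,C>0$ such that*

$$c\,\omega^{-2m}\le K(0^+)\le C\,\omega^{-2m}.$$

The case $m=1$ concerns circles on a sphere. For $m=2$, we prove that a rotation moving every point of $T$ by less than $2\omega$ cannot move $T$ off itself. The proof constructs a triangle of vectors whose block norms the rotation preserves. A fixed-point argument then finds one with the required radii.

Together, Propositions 2 and 3 give a dichotomy. At $d=2m+1$, the capacity $K(0^+)$ is finite if and only if $m\le2$.

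### 5.4 Capacity without a Residual Coordinate

**Proposition 4 (No Residual Coordinate).** *Let $d=2m$. If $m\le3$, then $K(0^+)$ is finite. There is an absolute constant $c>0$ such that, for all $m\ge6$ and $0<\delta\le1$,*

$$\Big(\frac c\delta\Big)^{\lfloor m/6\rfloor}\le K(\delta)\le2\Big(\frac3\delta\Big)^{m-1}.$$

Taking $\delta$ to be a small absolute constant gives $2^{\Omega(m)}$ clusters. Every feature dimension is then used by a factor. With uniformly distributed factors, every cluster has mean zero and covariance $I/d$. The class is carried only by the orientation of the planes.

**Corollary 1 (Least Dimension).** *The least $d$ for which $K(0^+)=\infty$ is $2m+2$ for $m\le2$, is $7$ for $m=3$, and is $2m$ for $m\ge6$. For $m=4,5$, it is $2m$ or $2m+1$.*

This follows directly from Propositions 2–4. The construction also gives a statement of independent geometric interest.

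**Corollary 2 (Disjoint Clifford Tori).** *For every $m\ge6$, there are $Q\in\mathrm{SO}(2m)$ arbitrarily close to the identity such that the Clifford torus $T\subset\mathbb S^{2m-1}$ is disjoint from $QT$.*

## 6 Limitations and Future Directions

Our results concern exact solutions with equal radii and an unrestricted encoder. They do not show that training finds these configurations. We have not optimized the constants, and the margins obtained from (7) are small. At $d=2m$, all clusters are symmetric about the origin, so no two are linearly separable. The constructions remain valid for factors that cover only part of a circle, but the upper bounds need full turns.

Two questions remain open. We do not know whether the capacity at $d=2m$ is finite for $m=4,5$. We also do not determine the exact exponent for $d\le3m$, outside the bounded cases.

## 7 Conclusion

For exact solutions with full-turn cyclic factors, Householder alignment and nearest-center assignment each hold cluster-dependent equivariance to the capacity exponent of a global action. Removing both raises the exponent for all $d\ge2m+1$ except $(d,m)=(3,1)$ and $(5,2)$, and makes it optimal for $d\ge3m+1$. With at least six factors, arbitrarily many clusters can be separated without any coordinate reserved for them.

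## References

Daniel Asimov, Florian Frick, Michael Harrison, and Wesley Pegden. Unit sphere fibrations in Euclidean space. *Proceedings of the Edinburgh Mathematical Society*, 2024.

Paul Biran, Michael Entov, and Leonid Polterovich. Calabi quasimorphisms for the symplectic ball. *Communications in Contemporary Mathematics*, 6(5):793–802, 2004.

Cheol-Hyun Cho. Holomorphic discs, spin structures, and Floer cohomology of the Clifford torus. *International Mathematics Research Notices*, 2004(35):1803–1843, 2004.

SueYeon Chung, Daniel D. Lee, and Haim Sompolinsky. Classification and geometry of general perceptual manifolds. *Physical Review X*, 8:031003, 2018.

Matthew Farrell, Blake Bordelon, Shubhendu Trivedi, and Cengiz Pehlevan. Capacity of group-invariant linear readouts from equivariant representations: How many objects can be linearly classified under all possible views? In *ICLR*, 2022.

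Theodore Frankel. On the fundamental group of a compact minimal submanifold. *Annals of Mathematics*, 83:68–73, 1966.

Quentin Garrido, Laurent Najman, and Yann LeCun. Self-supervised learning of split invariant equivariant representations. In *ICML*, 2023.

Sharut Gupta, Joshua Robinson, Derek Lim, Soledad Villar, and Stefanie Jegelka. Structuring representation geometry with rotationally equivariant contrastive learning. In *ICLR*, 2024.

Martin Idel and Michael M. Wolf. Sinkhorn normal form for unitary matrices. *Linear Algebra and its Applications*, 471:76–84, 2015.

Bronisław Knaster, Kazimierz Kuratowski, and Stefan Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, 14:132–137, 1929.

Junbing Liu and Zhiming Zhou. Self-supervised disentanglement via cluster-dependent subspace rotational equivariance. Manuscript, n.d.

Giovanni Luca Marchetti, Gustaf Tegnér, Anastasiia Varava, and Danica Kragic. Equivariant representation learning via class-pose decomposition. In *AISTATS*, 2023.

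Adam Sawicki, Aleksandra Borówka, and Karol Życzkowski. Maximally entangled states are non-displaceable in prime-power local dimensions. arXiv:2612.09574, 2026.

## A Theoretical Analysis and Proofs

Appendix A.1 collects the common tools. Appendices A.2–A.5 prove Propositions 1–4 in order.

### A.1 Preliminaries

We use two standard covering facts. For $0<\varepsilon\le1$, the sphere $\mathbb S^n$ can be partitioned into at most $C_n\varepsilon^{-n}$ cells of diameter at most $\varepsilon$. For every $\varepsilon>0$, it contains at least $c_n\varepsilon^{-n}$ points at pairwise distances greater than $\varepsilon$.

Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Every $2\times2$ matrix $B$ satisfies $BJB^\top=B^\top JB=(\det B)J$.

**Lemma 1 (From Fields to Packings).** *Let $W$ be an $N$-dimensional space of skew-symmetric matrices whose nonzero elements are all nowhere tangent. There are $c,r>0$ such that*

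$$\operatorname{dist}(\exp(X)T,\ \exp(Y)T)\ge c\,\|X-Y\|$$

*for all $X,Y\in W$ of norm at most $r$. Consequently, $K(\delta)\ge(cr/\delta)^N$.*

*Proof.* Let $P_x$ be the orthogonal projection onto the normal space of $T\subset\mathbb R^d$ at $x$. By compactness, there is $c_0>0$ with $|P_xDx|\ge c_0\|D\|$ for all $D\in W$ and $x\in T$. For $x,x'\in T$, the radial component of $x'_j-x_j$ has size $|x_j'-x_j|^2/(2\omega)$. Hence

$$|P_x(x'-x)|\le\frac{|x'-x|^2}{2\omega}.$$

Put $D=X-Y$. Fix $x\in T$ and let $y=\exp(-Y)\exp(X)x$. The identity

$$\exp(-Y)\exp(X)-I=\int_0^1\exp(-tY)\,D\,\exp(tX)\,dt$$

gives $|y-x|\le\|D\|$ and $|y-x-Dx|\le r\|D\|$. If $x'$ is a point of $T$ nearest to $y$, then $|x'-x|\le2\|D\|$. Since $\|D\|\le2r$,

$$|y-x'|\ge|P_x(y-x')|\ge c_0\|D\|-r\|D\|-\frac{2\|D\|^2}{\omega}\ge\Big(c_0-r-\frac{4r}{\omega}\Big)\|D\|.$$

For small $r$, this proves the first claim with $c=c_0/2$.

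Choose a maximal $(\delta/c)$-separated set $\{X_k\}$ in the ball of radius $r$ in $W$. Comparing volumes shows that it has at least $(cr/\delta)^N$ points. The alignments $H_k=\exp(-X_k)$ prove the second claim. □

### A.2 Proof of Proposition 1

**Lemma 2 (Two Nearby Reflections).** *Let $d\ge2m+1$. Let $a,b$ be unit vectors with $|a-b|\le\omega$ whose residual parts are linearly dependent. Then the reflections $H=I-2aa^\top$ and $H'=I-2bb^\top$ satisfy $HT\cap H'T\ne\emptyset$.*

*Proof.* Assume $a\ne b$, and let $\alpha\in(0,\pi/2)$ be the angle between them. Then $\sin\alpha\le\omega$. The map $Q=HH'$ rotates the plane $E=\operatorname{span}(a,b)$ by $2\alpha$ and fixes $E^\perp$.

By the dependence assumption, $E$ contains a unit vector $n$ with $n_{\rm res}=0$. Choose a unit vector $n'\in E$ orthogonal to $n$, with its sign chosen so that $Q(n'-n\tan\alpha)=n'+n\tan\alpha$. Then

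$$Q(z-\lambda n)=z+\lambda n\qquad\text{whenever } z\perp n\text{ and }\lambda=(n'\cdot z)\tan\alpha. \tag{8}$$

For each $j$, choose a unit vector $\nu_j\in\mathbb R^2$ orthogonal to $n_j$. For $|\lambda|\le\omega$, define $z(\lambda)$ by

$$z_j=\sqrt{\omega^2-\lambda^2|n_j|^2}\ \nu_j,\qquad z_{\rm res}=he.$$

Then $z(\lambda)\perp n$, both $z(\lambda)\pm\lambda n$ lie in $T$, and $|z(\lambda)|^2=1-\lambda^2$. At $\lambda=\pm\omega$,

$$|n'\cdot z(\lambda)|\tan\alpha\le\sqrt{1-\omega^2}\,\tan\alpha\le\omega .$$

The intermediate value theorem therefore gives a solution of $\lambda=(n'\cdot z(\lambda))\tan\alpha$. By (8), $QT$ meets $T$. Equivalently, $H'T$ meets $HT$. □

*Proof of Proposition 1.*

*(i) A common lower bound.* Choose $\Omega(\delta^{-s})$ unit vectors $r_k$ in the residual space $\mathbb R^{s+1}$, at pairwise distances at least $\delta/h$. Let $H_k$ be the Householder map taking $r_k$ to $e$, or the identity if $r_k=e$. It fixes the rotation planes pointwise, so the action is global and

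$$T_k=\{|x_j|=\omega\text{ for all }j,\ \ x_{\rm res}=hr_k\}.$$

For $x\in T_k$, we have $x\cdot(r_k-r_l)=h|r_k-r_l|^2/2$. This gives (3), which implies $\operatorname{dist}(T_k,T_l)\ge\delta$. The configuration satisfies all three restrictions. For $s=0$ and small $\delta$, it has the two anchors $\pm e$.

*(ii) Global action.* The matrix $H_1H_k^\top$ commutes with every $\mathcal R_j(t)$. It therefore preserves each rotation plane and the residual space. Hence $H_1T_k$ has the form displayed in (i), with some unit residual vector $\rho_k$ in place of $r_k$. The distance between two such tori is $h|\rho_k-\rho_l|$. Thus $K_{\rm glob}(\delta)=O(\delta^{-s})$, and $K_{\rm glob}(\delta)\le2$ when $s=0$.

*(iii) Householder alignment.* We may assume $\delta\le\omega$. At most one alignment is the identity, and we discard it. Write the others as $H_k=I-2a_ka_k^\top$, with

$$(a_k)_{\rm res}=\sigma_k\rho_k,\qquad 0\le\sigma_k\le1,\quad \rho_k\in\mathbb S^s.$$

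Partition $\mathbb S^{d-1}$ into cells of diameter at most $\omega/2$, and $\mathbb S^s$ into cells of diameter at most $\delta/5$. Suppose that $a_k,a_l$ share a cell and $\rho_k,\rho_l$ share a cell, with $k\ne l$. Let $b$ be the unit vector obtained from $a_l$ by replacing its residual part with $\sigma_l\rho_k$. Then $|b-a_l|\le\delta/5$ and $|b-a_k|\le\omega$.

By Lemma 2, $(I-2bb^\top)T$ meets $T_k$. Since $\|(I-2bb^\top)-H_l\|\le4|b-a_l|<\delta$, we obtain $\operatorname{dist}(T_k,T_l)<\delta$, a contradiction. Counting pairs of cells gives

$$K_{\rm House}(\delta)\le1+C_d\,\omega^{-(d-1)}\delta^{-s}.$$

*(iv) Nearest-center assignment.* For $k\ne l$, put $\Delta=r_k-r_l$ and $\alpha=|\Delta|>0$. Since $r_k\cdot\Delta=\alpha^2/2$, minimizing the left side of (3) over $T_k$ gives

$$\frac{h\alpha^2}{2}-\omega\sum_j|(H_k\Delta)_j|\ge\frac{\delta\alpha}{2}.$$

Let $\Pi$ be the projection onto the $m$ rotation planes. The inequality implies

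$$\alpha\ge\delta,\qquad |\Pi H_k\Delta|\le\frac{\alpha^2}{2\omega}. \tag{9}$$

Partition $\mathrm O(d)$ into finitely many cells of diameter at most $1/4$, and the sphere into cells of diameter at most $\omega/2$. Consider the clusters whose alignments lie in one cell and whose anchors lie in one cell. Fix one of them, with alignment $H_*$ and anchor $r_*$.

For any two of these clusters, $\alpha\le\omega/2$. Hence (9) gives $|\Pi H_*\Delta|\le\alpha/4+\alpha/4$. The last coordinate of $H_*\Delta$ satisfies

$$|r_*\cdot\Delta|=\Big|\Big(r_*-\frac{r_k+r_l}{2}\Big)\cdot\Delta\Big|\le\frac\alpha2 .$$

The $s$ spare coordinates of $H_*\Delta$ therefore have norm at least $\alpha/\sqrt2\ge\delta/\sqrt2$.

The spare parts of the vectors $H_*r_k$ are thus $(\delta/\sqrt2)$-separated in the unit ball of $\mathbb R^s$. There are at most $(1+3/\delta)^s$ of them, including when $s=0$. Hence

$$K_{\rm center}(\delta)\le C_d\,\omega^{-(d-1)}(1+3/\delta)^s.$$

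*(v) The lower bound at $d=2m+1$.* This is the configuration of Liu and Zhou (n.d., Lemma 1). Every point of $T_k$ lies at distance $\rho=\sqrt{2-2h}\le\sqrt{2m}\,\omega$ from $r_k$. Choose at least $c_m\omega^{-2m}$ anchors at pairwise distances greater than $2\rho$, with their Householder alignments. Every point of $T_k$ is strictly closer to $r_k$ than to any other anchor. By compactness, (3) holds for some $\delta>0$. Parts (iii) and (iv), with $s=0$, give the matching upper bounds. □

### A.3 Proof of Proposition 2

**Setup.** Let $A$ and $w$ be as in (6).

**Lemma 3 (Three Circles).** *Let $|\gamma|\le1/20$. There are no unit vectors $u_1,u_2,u_3\in\mathbb R^2$ satisfying*

$$w\cdot u=0,\qquad u_1\cdot(Au+\gamma w)_1=0,\qquad u_2\cdot(Au+\gamma w)_2=0 .$$

*Proof.* Suppose such vectors exist. The first equation gives $4a_3=a_1-a_2$. Hence $|a_3|\le1/2$ and $|b_3|\ge\sqrt3/2$. Negating all three $b_j$ preserves the equations, so we may assume

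$$\sigma:=\tfrac34b_3\in[0.64,\ 0.75].$$

The first equation also gives $a_2+4a_3=a_1$ and $-a_1+4a_3=-a_2$. Using $a_j^2=1-b_j^2$, the other two equations become

$$1-b_1^2+b_1b_2-\sigma b_1=-\gamma a_1,\qquad 1-b_2^2+b_1b_2-\sigma b_2=-\gamma a_2 .$$

Put $p=b_1+b_2$ and $v=b_1-b_2$, so that $|p|+|v|\le2$. Adding and subtracting the two equations gives

$$v^2+\sigma p\ge1.9,\qquad |v|\,|p+\sigma|\le0.1. \tag{10}$$

If $|v|\le1$, then

$$v^2+\sigma p\le v^2+0.75\,(2-|v|)\le1.75 .$$

If $|v|>1$, the second inequality in (10) gives $p\le0.1-\sigma\le-0.54$. Then $|v|\le1.46$, and

$$v^2+\sigma p\le1.46^2-0.64\cdot0.54=1.786 .$$

Both cases contradict the first inequality in (10). □

**Remark 1 (Intuition).** *At $\gamma=0$, the equations are $v(p+\sigma)=0$ and $v^2+\sigma p=2$. The branch $v=0$ leaves the square $|p|+|v|\le2$ when $\sigma<1$. The branch $p=-\sigma$ leaves it when $\sigma>1/2$. The coefficient $4$ in $w$ keeps $\sigma$ between these two thresholds.*

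*Proof of Proposition 2.*

*(i) Upper bound.* The torus $T$ is a compact $m$-dimensional submanifold of $\mathbb S^{d-1}$. Its open $(\delta/2)$-neighborhood in the sphere therefore has volume at least $c\,\delta^{d-1-m}$. The corresponding neighborhoods of the $T_k$ are congruent and pairwise disjoint. Since $d-1-m=s+m$, the bound follows.

*(ii) Three types of fields.* Form disjoint groups of coordinates:

- $q$ groups consisting of one plane and one spare coordinate;
- $s-q$ groups consisting of one spare coordinate;
- $\lfloor(m-q)/3\rfloor$ groups consisting of three planes.

To each group we attach a space of skew-symmetric matrices supported on its coordinates and on $x_0$.

*One plane $x_j$ and one spare coordinate $y$.* For $v\in\mathbb R^2$, set

$$(Xx)_j=x_0v-yJv,\qquad (Xx)_y=Jv\cdot x_j,\qquad (Xx)_0=-v\cdot x_j .$$

On $T$, we have $y=0$ and $x_0=h$. Tangency requires $h\,v\cdot x_j=0$ and $Jv\cdot x_j=0$. Since $x_j\ne0$, this forces $v=0$.

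*One spare coordinate $y$.* For $\tau\in\mathbb R$, set $(Xx)_y=\tau x_0$ and $(Xx)_0=-\tau y$. Tangency requires $\tau h=0$, so $\tau=0$.

*Three planes.* Take the multiples $\tau X_3$ of the matrix in (7), acting on these planes and on $x_0$. At a point of $T$, write the three blocks as $\omega u$. The velocity in these planes is $\tau\omega(Au+w/20)$. If $\tau\ne0$, tangency requires

$$u_j\cdot(Au+w/20)_j=0\qquad(j=1,2,3).$$

Summing and using $u\cdot Au=0$ gives $w\cdot u=0$. This contradicts Lemma 3.

*(iii) Combining the groups.* Let $W$ be the direct sum of these spaces. Its dimension is

$$2q+(s-q)+\lfloor(m-q)/3\rfloor=N.$$

For $X\in W$, the components of $Xx$ in a given group depend only on that group's summand. Each argument in (ii) used only those components. Hence every nonzero $X\in W$ is nowhere tangent, and Lemma 1 gives the lower bound.

If $s\ge m$, then $N=s+m$. If $s\ge1$, then $q\ge1$ and $N>s$. If $s=0$, then $N=\lfloor m/3\rfloor$, which is positive exactly when $m\ge3$. □

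### A.4 Proof of Proposition 3

We use the following form of the lemma of Knaster et al. (1929). Let

$$\Sigma=\{t\in\mathbb R^3:\ t_j\ge0,\ \ t_1+t_2+t_3=1\}.$$

If three closed sets $C_1,C_2,C_3$ cover $\Sigma$, and each $C_j$ misses the side $t_j=0$, then the three sets have a common point.

**Lemma 4 (Short Rotations Cannot Displace).** *Let $(d,m)$ be $(5,2)$ or $(6,3)$. If $Q\in\mathrm{SO}(d)$ satisfies $|Qx-x|<2\omega$ for all $x\in T$, then $QT\cap T\ne\emptyset$.*

*Proof.* Write $\mathbb R^d=\mathbb R^2\oplus\mathbb R^2\oplus\mathbb R^{d-4}$, and index the blocks by $1,2,3$. Put $(\rho_1,\rho_2,\rho_3)=(\omega,\omega,h)$ if $d=5$, and $(\omega,\omega,\omega)$ if $d=6$.

*(i) Reduction to a generic rotation.* The hypothesis is an open condition on $Q$, and the conclusion is a closed condition. It therefore suffices to treat a dense set of rotations. We may assume

$$Q=(I+M)(I-M)^{-1}$$

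with $M$ skew-symmetric. Write the upper left $4\times4$ block of $M$ as

$$\begin{pmatrix}\mu_1J&B\\-B^\top&\mu_2J\end{pmatrix},$$

and let $v_j=(Me)_j$ for $j=1,2$. By density, assume that $\det B\ne0$ and that $v_1$ and $BJv_2$ are linearly independent.

Conjugating by a reflection in the first plane preserves $T$ and all these assumptions. It changes the sign of $\det B$. We may therefore write $\det B=\beta^2$ with $\beta>0$.

*(ii) A triangle of candidates.* For $t\in\Sigma$, define

$$p_1=\beta(1-t_2)v_1+t_2BJv_2,\qquad p_2=\beta(1-t_1)v_2-t_1B^\top Jv_1,$$

$$z(t)=\big(t_1Jp_1,\ \ t_2Jp_2,\ \ \beta^2t_3\,e\big).$$

This vector never vanishes. If $t_3>0$, its third block is nonzero. If $t_1>0$, then $t_2<1$, and $p_1\ne0$ by independence. At the remaining point $t_2=1$, we have $z_2=\beta Jv_2\ne0$.

We now use $BJB^\top J=B^\top JBJ=-\beta^2I$ and $t_1t_2+t_3=(1-t_1)(1-t_2)$. They give

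$$
\begin{aligned}
Bz_2+\beta^2t_3v_1&=\beta t_2(1-t_1)BJv_2+\beta^2(t_1t_2+t_3)v_1=\beta(1-t_1)p_1,\\
-B^\top z_1+\beta^2t_3v_2&=-\beta t_1(1-t_2)B^\top Jv_1+\beta^2(t_1t_2+t_3)v_2=\beta(1-t_2)p_2 .
\end{aligned}
$$

Consequently,

$$(Mz)_j=\big(\beta(1-t_j)-\mu_jt_j\big)p_j\qquad(j=1,2),$$

which is orthogonal to $z_j=t_jJp_j$. Since $z\cdot Mz=0$, we also have $z_3\cdot(Mz)_3=0$. For $d=5$, this gives $(Mz)_3=0$ when $t_3>0$, and hence on all of $\Sigma$ by continuity.

Set $x=z-Mz$ and $y=z+Mz$. Then $x\ne0$, $y=Qx$, and

$$|x_j|=|y_j|\qquad(j=1,2,3). \tag{11}$$

For $d=5$, we have in addition $x_3=y_3=\beta^2t_3\ge0$.

*(iii) Matching the radii.* Divide $x$ and $y$ by the positive continuous function $\max_j|x_j|/\rho_j$. The closed sets

$$C_j=\{t\in\Sigma:\ |x_j(t)|=\rho_j\}$$

now cover $\Sigma$. Since $|x_j|\le\rho_j$ for every $j$, the point $x$ lies in the convex hull of $T\cup(-T)$. The hypothesis therefore gives $|y-x|<2\omega$.

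Suppose $t_j=0$. Then $z_j=0$, so $y_j=-x_j$, and

$$2|x_j|\le|y-x|<2\omega .$$

If block $j$ is a plane, this shows $t\notin C_j$. In the remaining case $d=5$, $j=3$, we have $x_3=0<h$, so again $t\notin C_j$.

The three sets therefore have a common point. At that point, (11) and the sign condition for $d=5$ give $x\in T$ and $Qx=y\in T$. □

*Proof of Proposition 3.* The lower bound follows from Proposition 1.

For $m=1$, each $T_k$ is a circle on $\mathbb S^2$ with center $r_k$ and angular radius $\arcsin\omega<\pi/2$. Two such circles meet if the angle between their centers is at most $2\arcsin\omega$. Disjoint circles therefore have anchors more than $2\omega$ apart. There are at most $C\omega^{-2}$ of them.

For $m=2$, we may assume $H_k\in\mathrm{SO}(5)$, because multiplying $H_k$ on the left by a reflection in the first plane changes neither $T_k$ nor $r_k$. Partition $\mathrm{SO}(5)$ into finitely many cells of diameter at most $1$. Partition $\mathbb S^4$ into at most $C\omega^{-4}$ cells of diameter at most $\omega/2$.

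Suppose clusters $k$ and $l$ have alignments in one cell and anchors in one cell. Every $x\in T$ is the sum of $he$ and a vector of length $\sqrt2\,\omega$. Hence

$$|H_k^\top x-H_l^\top x|\le\frac\omega2+\sqrt2\,\omega<2\omega .$$

Lemma 4, applied to $Q=H_lH_k^\top$, shows that $T_k$ meets $T_l$. Each pair of cells thus contains at most one member of a disjoint family. □

### A.5 Proof of Proposition 4

*(i) At most three factors.* For $m=3$, take the alignments in $\mathrm{SO}(6)$ as above. Partition this group into finitely many cells of diameter less than $2\omega=2/\sqrt3$. By Lemma 4, each cell contains at most one member of a disjoint family.

For $m\le2$, the map $x\mapsto(x,1)/\sqrt2$ sends a disjoint family in dimension $2m$ to one in dimension $2m+1$. The new family has radius $(2m)^{-1/2}$ and alignments $\operatorname{diag}(H_k,1)$. Proposition 3 bounds its size.

*(ii) Six factors.* Let $T^\circ\subset\mathbb R^{12}$ be the product of six unit circles. Write its points as $(u,u')$, with three planes in each part. By (7),

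$$X_6(u,u')=\Big(Au+\frac{w\cdot u'}{120}\,w,\ \ Au'-\frac{w\cdot u}{120}\,w\Big).$$

Suppose this vector is tangent to $T^\circ$. Summing the first three equations in (5) gives

$$(w\cdot u)(w\cdot u')=0 .$$

If $w\cdot u=0$, apply Lemma 3 to $u$ with $\gamma=(w\cdot u')/120$. This is allowed because $|w\cdot u'|\le6$. If $w\cdot u'=0$, apply it to $u'$ with $\gamma=-(w\cdot u)/120$. Both cases give a contradiction, so $X_6$ is nowhere tangent.

After rescaling, Lemma 1 gives absolute constants $c_1,r_1>0$ such that

$$\operatorname{dist}\big(\exp(tX_6)T^\circ,\ \exp(t'X_6)T^\circ\big)\ge c_1|t-t'|\qquad(|t|,|t'|\le r_1). \tag{12}$$

*(iii) The lower bound.* Let $m\ge6$ and $n=\lfloor m/6\rfloor$. For $t\in[-r_1,r_1]^n$, put

$$Q_t=\operatorname{diag}\big(\exp(t_1X_6),\dots,\exp(t_nX_6),\ I\big).$$

Squared distances add over the blocks, so (12) gives

$$\operatorname{dist}(Q_tT,\ Q_{t'}T)\ge c_1m^{-1/2}\,|t-t'|. \tag{13}$$

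Taking $t'=0$ and $t\ne0$ small proves Corollary 2.

Choose a maximal subset of the cube with separation $\rho=\delta\sqrt m/c_1$. The balls of radius $\rho$ around its points cover the cube. The unit ball of $\mathbb R^n$ has volume at most $(2\pi\mathrm e/n)^{n/2}$, where $\mathrm e$ is Euler's number. Since $m\le11n$, the subset has at least

$$\Big(\frac{2r_1c_1}{\sqrt{22\pi\mathrm e}\ \delta}\Big)^{n}$$

points. By (13), the corresponding tori are pairwise at least $\delta$ apart.

*(iv) The upper bound.* For $x$ uniform on $\mathbb S^{2m-1}$, the vector $p=(|x_1|^2,\dots,|x_m|^2)$ is uniform on the probability simplex. Let $\bar p$ be the barycenter. Then

$$\operatorname{dist}(x,T)^2=\sum_j\big(\sqrt{p_j}-m^{-1/2}\big)^2\le m\,|p-\bar p|^2,\qquad \mathbb E\big[m|p-\bar p|^2\big]=\frac{m-1}{m+1}<1 .$$

By Markov's inequality, the set $\{p:\ m|p-\bar p|^2\le2\}$ has probability at least $1/2$. Shrink it toward $\bar p$ by the factor $\delta/3$. The image has probability at least $\tfrac12(\delta/3)^{m-1}$, and on it

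$$\operatorname{dist}(x,T)^2\le\frac{2\delta^2}{9}<\frac{\delta^2}{4}.$$

The open $(\delta/2)$-neighborhoods of the $T_k$ are pairwise disjoint, and each has at least this probability. Hence $K(\delta)\le2(3/\delta)^{m-1}$. □
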